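# The worst-case ratio of RLT-type and general semidefinite relaxations for the quadratic assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *reformulation-linearization technique* (RLT) gives a hierarchy of bounds for the quadratic assignment problem (QAP), which may be strengthened by linear matrix inequalities. For the maximization problem with nonnegative symmetric $n\times n$ data, the first level is known to be within a factor $O(\sqrt n)$ of the optimum. In this paper we show that this guarantee is essentially the best possible. Every semidefinite relaxation of matrix order $r$ whose feasible set does not depend on the data has worst-case ratio
$$\Omega\!\left(\frac{\sqrt n}{\sqrt{\ln n}\,\ln (rn)}\right).$$
For $\ln r\le\sqrt n$, such a ratio occurs with high probability on a pair of independent random graphs. Thus the optimal ratio among these relaxations of order $\exp(n^{o(1)})$ is $n^{1/2-o(1)}$, and the first RLT level already attains it.

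**Keywords:** reformulation-linearization technique, quadratic assignment problem, integrality gap, semidefinite extended formulations, sums of squares.

**AMS subject classification:** 90C22, 90C27

## 1 Introduction

The RLT of Sherali and Adams [21] tightens a relaxation by multiplying its constraints by monomials and replacing each resulting monomial by a new variable. For the QAP, the first level is the linear program of Adams and Johnson [2]. The second and third levels were investigated in [1] and [10]. De Klerk, E.-Nagy, Sotirov and Truetsch [14] added semidefinite programming (SDP) constraints to the second level. Using symmetry to compute the resulting bound, they improved the known bounds for several graph partitioning instances.

Each further level is expensive, so one would like to know what it guarantees. For maximization with nonnegative data, Makarychev, Manokaran and Sviridenko [17] proved that the first level overestimates the optimum by a factor $O(\sqrt n)$. For that level their estimate is tight up to a logarithmic factor [19].

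Less is known about stronger relaxations. O'Donnell, Wright, Wu and Zhou [20] obtained a constant gap for graph matching that survives linearly many levels of the Lasserre hierarchy. For the densest $k$-subgraph problem, which is a special case of the QAP, gaps of order $n^{1/4-\varepsilon}$ are known for the Sherali–Adams hierarchy [5] and for the Lasserre hierarchy [12]. This special case has an $O(n^{1/4+\varepsilon})$-approximation [4]. These results leave room for a fixed higher level to improve the exponent $1/2$.

In this paper we rule out such an improvement. There is an absolute constant $c>0$ such that every SDP relaxation of order $r$ with a data-independent feasible set satisfies
$$
\sup_{A,B}\ \frac{\text{value of the relaxation}}{\text{optimal value}}\ \ge\ \frac{c\sqrt n}{\sqrt{\ln n}\,\ln(rn)}. \tag{1}
$$
The relaxation need not be symmetric or belong to a hierarchy, and no complexity assumption is used. To our knowledge, the exponent $1/2$ was not previously established even for the level two relaxation of [14].

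The main idea is to construct a feasible point as a *signed* combination of the lifted permutations. The weights come from a model of two correlated random graphs, truncated to low degree. This is the pseudo-calibration of Barak et al. [3]. The second moment of the weights counts orbits of the symmetric group on sets of edges, as in the low-degree analysis of correlated graphs [9, 18]. We show that this orbit count is enough to make the resulting matrix positive semidefinite, up to an error that can be repaired.

To prove this we approximate positive semidefinite matrix-valued functions by sums of squares of low degree. Such approximations underlie the SDP lower bounds of Lee, Raghavendra and Steurer [16], and the combination of resampling with duality appears in Hopkins et al. [11]. Exponential SDP lower bounds for other problems were recently obtained by Kothari and Lin [15] and in [22]. From [15] we take the idea of splitting a smoothed matrix square into a part of low order and a positive semidefinite remainder. We need a version for arbitrarily biased bits with the error measured in $L^2$, and we prove it in full.

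### Scope and organization of this paper

Section 2 defines the relaxations. Section 3 contains background on matrix-valued functions of independent bits, and Section 4 proves the approximation theorem. In Section 5 we treat assignment problems over an arbitrary finite group, in terms of its numbers of orbits. Section 6 specializes to the QAP and proves (1). The upper bound of [17] is quoted, and is used only to show that (1) is nearly tight.

## 2 RLT-type relaxations of the quadratic assignment problem

Throughout, $n\ge2$, and $A,B$ are symmetric nonnegative $n\times n$ matrices with zero diagonal. We consider
$$
\operatorname{opt}(A,B)=\max_{\pi\in\mathcal S_n}\ \sum_{i,k}a_{ik}\,b_{\pi(i)\pi(k)}. \tag{QAP}
$$
The minimization form is treated in Corollary 14.

Let $x_{ij}$ indicate that $\pi(i)=j$, and let $X_{ijkl}$ stand for $x_{ij}x_{kl}$. The first RLT level is
$$
\begin{aligned}
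\max\quad&\sum_{i,j,k,l}a_{ik}b_{jl}X_{ijkl}\\
\text{s.t.}\quad&\sum_i x_{ij}=1,\qquad \sum_j x_{ij}=1,\\
&\sum_i X_{ijkl}=x_{kl},\qquad \sum_j X_{ijkl}=x_{kl},\\
&X_{ijij}=x_{ij},\qquad X_{ijkl}=X_{klij}\ge0,
\end{aligned}\tag{$QAP_{RLT-1}$}
$$
where each constraint holds for all values of its free indices.

**Theorem 1** ([17])**.** *There is an absolute constant $C$ such that the value of $(QAP_{RLT-1})$ is at most $C\sqrt n\,\operatorname{opt}(A,B)$.*

At level $t$ there is a nonnegative variable for each product of $t+1$ of the $x_{ij}$. Fixing $t-1$ factors leaves a matrix of order $n^2$. Requiring all these matrices to be positive semidefinite gives the relaxation $(QAP_{SDP+RLT-t})$. The cases $t=1,2$ are those studied in [14].

### 2.1 General semidefinite programming relaxations

**Definition 2.** *A relaxation of order $r$ consists of:*

- *a feasible set $\{y\in\mathcal A : M(y)\succeq0\}$, where $\mathcal A$ is a real affine space and $M$ is an affine map into the symmetric $r\times r$ matrices;*
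- *a feasible point $y^\pi$ for each $\pi\in\mathcal S_n$;*
- *for each $(A,B)$, an affine function $\ell_{A,B}$ such that $\ell_{A,B}(y^\pi)$ equals the objective value of $\pi$, for every $\pi$.*

*The feasible set and the points $y^\pi$ do not depend on $(A,B)$. We write $\operatorname{val}(A,B)$ for the supremum of $\ell_{A,B}$ over the feasible set. The worst-case ratio is the supremum of $\operatorname{val}(A,B)/\operatorname{opt}(A,B)$ over all data with $\operatorname{opt}(A,B)>0$.*

**Example 3.** Linear inequalities are blocks of order one, and several matrix inequalities may be combined into a block diagonal one. Thus $(QAP_{RLT-1})$ has order at most $n^4$, and $(QAP_{SDP+RLT-t})$ has order $n^{O(t)}$. Level $t$ of the Lasserre hierarchy also has order $n^{O(t)}$. Symmetry reduction as in [14] preserves the optimal value, so our bounds also apply to the reduced programs, with $r$ the order before reduction.

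## 3 Background on matrix-valued functions of independent bits

Fix $0<p<1$. Let $\omega\in\{0,1\}^\nu$ have independent coordinates, each equal to $1$ with probability $p$. The functions
$$
\chi_\alpha(\omega)=\prod_{j\in\alpha}\frac{\omega_j-p}{\sqrt{p(1-p)}}\qquad(\alpha\subseteq\{1,\dots,\nu\})
$$
form an orthonormal basis. A matrix-valued function therefore has an expansion $F=\sum_\alpha\widehat F(\alpha)\chi_\alpha$. Its *degree* is the largest $|\alpha|$ with $\widehat F(\alpha)\ne0$.

For matrices we write $\langle X,Y\rangle=\operatorname{trace}(X^{\mathsf T}Y)$, and $|X|$ denotes the Frobenius norm. We put $\|F\|_q=(\mathbb E|F|^q)^{1/q}$. Matrix inequalities between functions are meant pointwise. The *mass* of a function $S\succeq0$ is $\mu(S)=\mathbb E\operatorname{trace}S$. Note that
$$
0\preceq S\preceq2I\quad\Longrightarrow\quad\|S\|_2^2\le2\mu(S).\tag{2}
$$

We say that $S$ has *$d$-tail at most $\tau$* if $S=GG^{\mathsf T}$ for a real matrix-valued function $G$, with any number of columns, such that
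$$\sum_{|\alpha|>d}|\widehat G(\alpha)|^2\le\tau.$$
Tail bounds add when functions are added, since the factors may be placed side by side. Let $\Sigma_d$ be the cone of functions with $d$-tail zero. Its members are positive semidefinite and have degree at most $2d$.

For a set $U$ of coordinates, let $E_U$ denote averaging over the coordinates in $U$. Let $\mathbb P_s$ be the law of a random set $U$ containing each coordinate independently with probability $\theta_s=1-e^{-s}$. The *noise operator* is
$$
T_sF=\sum_U\mathbb P_s(U)\,E_UF=\sum_\alpha e^{-s|\alpha|}\widehat F(\alpha)\chi_\alpha .
$$
It is a self-adjoint contraction on $L^2$, it preserves mass and matrix inequalities, and $T_sT_t=T_{s+t}$. We also define
$$
\Phi_s(F)=\sum_U\mathbb P_s(U)\,(E_UF)(E_UF)^{\mathsf T},\qquad
\partial_\beta F=\sum_{\alpha\supseteq\beta}\widehat F(\alpha)\chi_{\alpha\setminus\beta}.
$$
The union of independent sets with laws $\mathbb P_s$ and $\mathbb P_t$ has law $\mathbb P_{s+t}$. Hence
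$$
\Phi_{s+t}(F)=\sum_U\mathbb P_s(U)\,\Phi_t(E_UF).\tag{3}
$$

The first lemma is the splitting mentioned in the introduction (cf. [15]).

**Lemma 4.** *Let $H$ be a real matrix-valued function, and put $c_\alpha=|\widehat H(\alpha)|^2$. For $s\ge0$ and a family $\mathcal B$ of sets of coordinates, let*
$$S_{\mathcal B}=\sum_{\beta\in\mathcal B}\theta_s^{|\beta|}\,\Phi_s(\partial_\beta H)\succeq0.$$

*(i) If $\mathcal B$ consists of all sets, then $S_{\mathcal B}=T_s(HH^{\mathsf T})$.*

*(ii) The mass of $S_{\mathcal B}$ is $\sum_\alpha c_\alpha\,\mathbb P_s(\alpha\cap U\in\mathcal B)$.*

*(iii) $S_{\mathcal B}$ has $d$-tail at most $\sum_{|\alpha|>d}c_\alpha\,\mathbb P_s(\alpha\cap U\in\mathcal B)$.*

*In particular, $T_s$ preserves tail bounds.*

*Proof.* For fixed $U$ we have $H=\sum_{\beta\subseteq U}(E_U\partial_\beta H)\chi_\beta$, and the coefficients do not depend on the coordinates in $U$. By orthonormality,
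$$
E_U(HH^{\mathsf T})=\sum_{\beta\subseteq U}(E_U\partial_\beta H)(E_U\partial_\beta H)^{\mathsf T}.
$$
The function $E_U\partial_\beta H$ depends on $U$ only through $U\setminus\beta$. This set is independent of the event $\beta\subseteq U$, which has probability $\theta_s^{|\beta|}$. Averaging over $U$ proves (i).

Next, write $S_{\mathcal B}=GG^{\mathsf T}$, where $G$ consists of the blocks
$$\big(\theta_s^{|\beta|}\mathbb P_s(U)\big)^{1/2}E_U\partial_\beta H\qquad(\beta\in\mathcal B,\ U\subseteq\{1,\dots,\nu\}).$$
For $\beta\subseteq\alpha$, the coefficient $\widehat H(\alpha)$ contributes
$$
c_\alpha\,\theta_s^{|\beta|}(1-\theta_s)^{|\alpha\setminus\beta|}=c_\alpha\,\mathbb P_s(\alpha\cap U=\beta)
$$
to $\|G\|_2^2$ through the blocks indexed by $\beta$. This contribution lies in degree $|\alpha\setminus\beta|\le|\alpha|$. Summing gives (ii) and (iii). ∎

The next lemma is a matrix form of the standard entropy dissipation estimate for Markov chains; see [8] for the scalar case.

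**Lemma 5.** *Let $\varepsilon,s>0$ and $\varepsilon I\preceq P\preceq2I$. There is a $u\in[0,s]$ such that $H=(T_uP)^{1/2}$ satisfies*
$$
\sum_\alpha|\alpha|\,|\widehat H(\alpha)|^2\le\frac{\mu(P)\ln(2/\varepsilon)}{4s}.
$$

*Proof.* Let $\omega^j$ be obtained from $\omega$ by resampling coordinate $j$, and put
$$
\mathcal E(F,G)=\sum_\alpha|\alpha|\,\langle\widehat F(\alpha),\widehat G(\alpha)\rangle
=\frac12\sum_j\mathbb E\,\big\langle F(\omega)-F(\omega^j),\,G(\omega)-G(\omega^j)\big\rangle .
$$
Let $X,Y$ be positive definite, with orthonormal eigenbases $(v_i)$, $(w_j)$ and eigenvalues $(x_i)$, $(y_j)$. For real functions $f,g$, computing entries with respect to these two bases gives
$$
\langle f(X)-f(Y),\,g(X)-g(Y)\rangle=\sum_{i,j}\big(f(x_i)-f(y_j)\big)\big(g(x_i)-g(y_j)\big)(v_i^{\mathsf T}w_j)^2 .
$$
Applying the Cauchy–Schwarz inequality to $\int_y^x z^{-1/2}dz$ shows that $(x-y)(\ln x-\ln y)\ge4(\sqrt x-\sqrt y)^2$. With $P_u=T_uP$, it follows that
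$$\mathcal E(P_u,\ln P_u)\ge4\,\mathcal E(P_u^{1/2},P_u^{1/2}).$$

Now let $h(u)=\mathbb E\operatorname{trace}\big(P_u\ln(P_u/\varepsilon)\big)$. The eigenvalues of $P_u$ lie in $[\varepsilon,2]$, so $0\le h(u)\le\mu(P)\ln(2/\varepsilon)$. Since the mass of $P_u$ is constant,
$$h'(u)=\mathbb E\,\big\langle \tfrac{d}{du}P_u,\ln P_u\big\rangle=-\mathcal E(P_u,\ln P_u).$$
The mean value theorem on $[0,s]$ gives the required $u$. ∎

Finally, we need to truncate a factor while controlling its fourth moment, uniformly in $p$. The argument is in the spirit of Bourgain's estimates for product spaces [6].

**Lemma 6.** *For every real matrix-valued $F$ and integer $d\ge0$ there is an $S\in\Sigma_d$ with*
$$\|\Phi_5(F)-S\|_2\le3\cdot2^{-d}\,\|F\|_4^2.$$

*Proof.* Let $a$ be a vector and $g$ a random vector of mean zero in a finite-dimensional complex Hilbert space. Put
$$Y=2\operatorname{Re}\langle a,g\rangle+|g|^2,\qquad W=|a|^2\,\mathbb E|g|^2.$$
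Then $\mathbb E|a+g|^4-|a|^4=2W+\mathbb EY^2$. Moreover, $\mathbb E|g|^4\le2\mathbb EY^2+8W$. For complex $z$ with $|z|=2$, the same expansion gives
$$
\mathbb E|a+zg|^4-|a|^4\le40W+32\,\mathbb E|g|^4\le296W+64\,\mathbb EY^2\le148\,(2W+\mathbb EY^2).
$$
Since $e^5>148$, we obtain
$$
(1-e^{-5})\,|a|^4+e^{-5}\,\mathbb E|a+zg|^4\le\mathbb E|a+g|^4.\tag{4}
$$

Let $U$ have law $\mathbb P_5$, and let $F_j$ be the part of $E_UF$ of degree exactly $j$. In the rest of the proof, norms are taken over the pair $(U,\omega)$.

Apply (4) to one coordinate at a time, with all other variables fixed, taking $a$ to be the mean over that coordinate. Each application multiplies the nonconstant part by $0$ if the coordinate lies in $U$, and by $z$ otherwise. We conclude that
$$\Big\|\sum_jz^jF_j\Big\|_4\le\|F\|_4\qquad(|z|=2).$$
Cauchy's integral formula and Minkowski's inequality now give $\|F_j\|_4\le2^{-j}\|F\|_4$.

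Put $F_-=\sum_{j\le d}F_j$ and $F_+=\sum_{j>d}F_j$, and let $S\in\Sigma_d$ be the average of $F_-F_-^{\mathsf T}$ over $U$. Then $\Phi_5(F)-S$ is the average over $U$ of
$$F_+(E_UF)^{\mathsf T}+F_-F_+^{\mathsf T}.$$
We have $\|F_+\|_4\le2^{-d}\|F\|_4$, $\|F_-\|_4\le2\|F\|_4$ and $\|E_UF\|_4\le\|F\|_4$. The inequalities of Jensen and Cauchy–Schwarz complete the proof. ∎

## 4 Approximation by sums of squares of low degree

In this section $k\ge1$ is an integer, and we put
$$\varepsilon=2^{-k},\qquad d_0=12k^2.$$
We first show that, after a little noise, at least half of the mass of a function may be split off with a very small tail.

**Lemma 7.** *If $\varepsilon I\preceq P\preceq2I$, then $T_{1/k}P=S+R$, where $S,R\succeq0$, $\mu(R)\le\mu(P)/2$, and $S$ has $d_0$-tail at most $4^{-k}\mu(P)$.*

*Proof.* Apply Lemma 5 with $s=1/(2k)$ to obtain $u$ and $H$. The numbers $c_\alpha=|\widehat H(\alpha)|^2$ satisfy
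$$
\sum_\alpha c_\alpha=\mu(P),\qquad\sum_\alpha|\alpha|\,c_\alpha\le\frac{k(k+1)\ln2}{2}\,\mu(P)\le k^2\mu(P).
$$
Use Lemma 4 to write $T_s(HH^{\mathsf T})=S'+R'$, where $S'$ collects the terms with $|\beta|\le k$.

Since $\theta_s\le s$, Markov's inequality gives $\mathbb P_s(|\alpha\cap U|>k)\le|\alpha|/(2k^2)$. Hence $\mu(R')\le\mu(P)/2$.

Since $s\le1/2$, we also have $\theta_s\ge3s/4=3/(8k)$. For $|\alpha|>d_0$, Markov's inequality applied to $2^{-|\alpha\cap U|}$ yields
$$
\mathbb P_s(|\alpha\cap U|\le k)\le2^k(1-\theta_s/2)^{|\alpha|}\le2^ke^{-9k/4}\le4^{-k}.
$$
Thus $S'$ has $d_0$-tail at most $4^{-k}\mu(P)$. As $S'+R'=T_{s+u}P$, we may take $S=T_{s-u}S'$ and $R=T_{s-u}R'$. ∎

Repeating this step gives the approximation theorem. Its constants do not depend on $p$ or on the number of bits.

**Theorem 8.** *Let $Q$ take values in the symmetric $m\times m$ matrices, with $0\preceq Q\preceq I$. There is an $S^*\in\Sigma_{13k^2}$ such that*
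$$\|T_7Q-S^*\|_2\le12\,m\,2^{-k/2}.$$

*Proof.* Put $R_0=Q$. For $j=0,\dots,k-1$, use Lemma 7 to write
$$T_{1/k}(R_j+\varepsilon I)=S_j+R_{j+1}.$$
The lemma applies at each step, because induction gives $R_j+\varepsilon I\preceq(1+(j+1)\varepsilon)I\preceq2I$. Applying $T_{(k-1-j)/k}$ to the $j$th identity and summing, we get
$$
T_1Q+k\varepsilon I=S+R_k,\qquad S=\sum_{j=0}^{k-1}T_{(k-1-j)/k}S_j.\tag{5}
$$
Both $S$ and $R_k$ lie between $0$ and $2I$. From $\mu(R_{j+1})\le(\mu(R_j)+\varepsilon m)/2$ we obtain $\mu(R_k)\le2m\,2^{-k}$. Adding the tail bounds shows that $S=GG^{\mathsf T}$ with
$$\sum_{|\alpha|>d_0}|\widehat G(\alpha)|^2\le2km\,4^{-k}\le m\,2^{-k}.$$

Now apply Lemma 4 to $G$ with $s=6$. This gives $T_6S=S'+R'$, where
$$S'=\sum_{|\beta|\le d_0}\theta_6^{|\beta|}\,\Phi_6(\partial_\beta G).$$
The remainder satisfies $0\preceq R'\preceq2I$. By Lemma 4(ii), only sets with $|\alpha|>d_0$ contribute to its mass, so $\mu(R')\le m\,2^{-k}$.

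Let $F$ consist of the blocks $\big(\theta_6^{|\beta|}\mathbb P_1(U)\big)^{1/2}E_U\partial_\beta G$, for $|\beta|\le d_0$ and all $U$. By (3), $\Phi_5(F)=S'$. Since $\theta_6<1<2\theta_1$, Lemma 4(i) gives
$$
FF^{\mathsf T}=\sum_{|\beta|\le d_0}\theta_6^{|\beta|}\,\Phi_1(\partial_\beta G)\preceq2^{d_0}\,T_1S\preceq2^{d_0+1}I.
$$
Hence $\|F\|_4^2\le2^{d_0+1}m$. Lemma 6, with $d=13k^2\ge d_0+k$, provides $S^*\in\Sigma_{13k^2}$ such that $\|S'-S^*\|_2\le6m\,2^{-k}$.

By (5),
$$T_7Q-S^*=(S'-S^*)+R'+T_6R_k-k\varepsilon I.$$
Using (2) for the two remainders, the norm of the right-hand side is at most
$$
6m\,2^{-k}+\sqrt{2m}\,2^{-k/2}+2\sqrt m\,2^{-k/2}+k\sqrt m\,2^{-k}\le12\,m\,2^{-k/2}.\qquad∎
$$

We will use the dual form of this theorem.

**Corollary 9.** *Let $\Lambda^{\mathrm{full}}\succeq0$ be a function with values of order $m$, and let $\Lambda$ be its part of degree at most $26k^2$. Let $\eta(\omega)$ be the sum of the absolute values of the negative eigenvalues of $(T_7\Lambda)(\omega)$. Then*
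$$\mathbb E\,\eta\le12\,m\,2^{-k/2}\,\|\Lambda\|_2.$$

*Proof.* Let $Q(\omega)$ be the orthogonal projection onto the negative eigenspaces of $(T_7\Lambda)(\omega)$, and take $S^*$ from Theorem 8. Since $S^*\succeq0$ has degree at most $26k^2$,
$$\mathbb E\langle S^*,\Lambda\rangle=\mathbb E\langle S^*,\Lambda^{\mathrm{full}}\rangle\ge0.$$
Therefore
$$\mathbb E\,\eta=-\mathbb E\langle Q,T_7\Lambda\rangle=-\mathbb E\langle T_7Q,\Lambda\rangle\le\mathbb E\langle S^*-T_7Q,\Lambda\rangle,$$
and the Cauchy–Schwarz inequality applies. ∎

## 5 Symmetry and the value of a relaxation

Let a finite group $\mathcal G$ act on $\{1,\dots,N\}$. For $a,b\in\{0,1\}^N$ consider the problem
$$
\max_{g\in\mathcal G}f_g(a,b),\qquad f_g(a,b)=\sum_{i=1}^Na_i\,b_{g(i)}.\tag{6}
$$
Definition 2 applies to (6), with a feasible point $y^g$ for each $g\in\mathcal G$. Let $o_j$ be the number of orbits of $\mathcal G$ on $j$-element subsets, so that $o_0=1$ and $o_j=0$ for $j>N$.

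We will bound the value of every relaxation from below in terms of the $o_j$. First we need a normalization, which goes back to Kiefer and Wolfowitz [13]; see [7] for rescaling in the context of SDP formulations.

**Lemma 10.** *Let $Z_g$ $(g\in\mathcal G)$ be positive semidefinite matrices, not all zero, and let $m$ be the dimension of the sum of their ranges. After restriction to this sum and a common congruence, there is a probability vector $(q_g)$ such that*
$$\sum_gq_gZ_g=I_m,\qquad\operatorname{trace}Z_g\le m\quad(g\in\mathcal G).$$
*These operations do not change which linear combinations of the $Z_g$ are positive semidefinite.*

*Proof.* After the restriction, the convex hull of the $Z_g$ contains a positive definite matrix. Choose a member of maximal determinant, and transform it into $I_m$ by a congruence. The derivative of $\ln\det((1-x)I_m+xZ_g)$ at $x=0$ is then nonpositive, and it equals $\operatorname{trace}Z_g-m$. The last assertion holds because all $Z_g$ vanish on the discarded orthogonal complement. ∎

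**Theorem 11.** *Let $N\ge17$ and $0<p\le1/2$. Fix a relaxation of (6) of order $r$, and put $k=\lceil6\log_2(r+N^2)\rceil$. Assume that $0<\gamma\le1$ satisfies*
$$\sum_{j=0}^{13k^2}\gamma^{2j}o_j\le2.\tag{7}$$
*Let all entries of $a,b$ be independent bits of mean $p$. Then, for every $u>0$, with probability at least $1-u^{-2}$,*
$$
\operatorname{val}(a,b)\ge\tfrac12e^{-14}\gamma pN-1-(1+u)\sqrt{2pN}.
$$

*Proof.* We use Sections 3 and 4 with $\omega=(a,b)$ and $\nu=2N$.

*Step 1: an auxiliary relaxation.* Let $Z_g$ be the direct sum of $M(y^g)$ and the diagonal matrix with the $N^2$ entries $\mathbf 1[g(i)=j]$. Define
$$
V(a,b)=\sup\Big\{\sum_gw_gf_g(a,b)\ :\ w\in\mathbb R^{\mathcal G},\ \sum_gw_g=1,\ \sum_gw_gZ_g\succeq0\Big\}.
$$
The weights may be negative. For each such $w$, the point $\sum_gw_gy^g$ is feasible for the given relaxation and has the same objective value. Hence $V\le\operatorname{val}$.

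Put $t_{ij}=\sum_{g:\,g(i)=j}w_g$. The added diagonal block makes $(t_{ij})$ doubly stochastic, and
$$\sum_gw_gf_g(a,b)=\sum_{i,j}t_{ij}a_ib_j.$$
Thus $0\le V\le N$, and changing one bit changes $V$ by at most $1$. The Efron–Stein inequality gives
$$\operatorname{Var}V\le2Np(1-p)\le2pN.\tag{8}$$

We will also need the homogeneous statement
$$
\sum_gw_gZ_g\succeq0\quad\Longrightarrow\quad\sum_gw_gf_g\le\Big(\sum_gw_g\Big)V.\tag{9}
$$
Indeed, the $t_{ij}$ are nonnegative and have row sums $\sum_gw_g$. If this sum is positive, (9) follows by scaling. Otherwise all $t_{ij}$ vanish, and both sides are zero.

From now on the $Z_g$ are normalized as in Lemma 10, so that their order is $m\le r+N^2$.

*Step 2: the weights and their second moment.* For $g\in\mathcal G$ put
$$
L_g^{\mathrm{full}}(a,b)=\prod_{i=1}^N\left(1+\gamma\,\frac{(a_i-p)(b_{g(i)}-p)}{p(1-p)}\right).
$$
Each fraction is at least $-1$, so $L_g^{\mathrm{full}}\ge0$. The part of degree at most $26k^2$ is
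$$
L_g=\sum_{|\alpha|\le13k^2}\gamma^{|\alpha|}\,\chi_\alpha(a)\,\chi_{g(\alpha)}(b),
$$
where $\alpha$ ranges over subsets of $\{1,\dots,N\}$. By orthonormality,
$$\mathbb E\,L_gL_h=\sum_{|\alpha|\le13k^2}\gamma^{2|\alpha|}\,\mathbf 1[g(\alpha)=h(\alpha)]\ge0.$$
Burnside's lemma and (7) therefore yield
$$
\frac1{|\mathcal G|^2}\sum_{g,h}\mathbb E\,L_gL_h=\sum_{j=0}^{13k^2}\gamma^{2j}o_j\le2.\tag{10}
$$

Let $\Lambda=|\mathcal G|^{-1}\sum_gL_gZ_g$. We have $\langle Z_g,Z_h\rangle\le m^2$, and all terms in (10) are nonnegative. Hence $\|\Lambda\|_2\le\sqrt2\,m$.

The function $\Lambda$ is the truncation of $|\mathcal G|^{-1}\sum_gL_g^{\mathrm{full}}Z_g\succeq0$. Corollary 9 thus gives a function $\eta\ge0$ with
$$
T_7\Lambda+\eta I\succeq0,\qquad\mathbb E\,\eta\le17m^22^{-k/2}\le\frac{17}{r+N^2}\le\frac1N.\tag{11}
$$

*Step 3: the objective value.* For each $(a,b)$, take
$$w_g=\frac{T_7L_g}{|\mathcal G|}+\eta\,q_g.$$
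Then $\sum_gw_gZ_g=T_7\Lambda+\eta I\succeq0$. Put $\lambda=|\mathcal G|^{-1}\sum_gT_7L_g$. Since $f_g\ge0$, statement (9) implies
$$
\frac1{|\mathcal G|}\sum_g(T_7L_g)\,f_g\le(\lambda+\eta)V.\tag{12}
$$

Applying $T_7$ to $L_g$ replaces $\gamma$ by $e^{-14}\gamma$. The left-hand side of (12) therefore has expectation
$$N\big(p^2+e^{-14}\gamma\,p(1-p)\big)\ge\tfrac12e^{-14}\gamma pN.$$
On the right-hand side, $\mathbb E\lambda=1$, and $\operatorname{Var}\lambda\le1$ by (10). Thus (8) gives $\mathbb E\,\lambda V\le\mathbb EV+\sqrt{2pN}$, while (11) gives $\mathbb E\,\eta V\le1$. We conclude that
$$\mathbb EV\ge\tfrac12e^{-14}\gamma pN-1-\sqrt{2pN}.$$
Chebyshev's inequality and (8) complete the proof. ∎

## 6 Results for the quadratic assignment problem

For the QAP, $\mathcal S_n$ acts on the $N=\binom n2$ unordered pairs. The orbits on $j$-element subsets are isomorphism classes of graphs with $j$ edges, and their number is bounded independently of $n$. This leads to the main theorem.

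**Theorem 12.** *There are absolute constants $c>0$ and $n_0$ with the following properties. Fix a relaxation of (QAP) of order $r$, in the sense of Definition 2.*

*(i) Assume that $n\ge n_0$ and $\ln r\le\sqrt n$. Let $A,B$ be the adjacency matrices of two independent random graphs with edge probability $p=\sqrt{(\ln n)/n}$. With probability at least $1-2n^{-1/4}$,*
$$
0<\operatorname{opt}(A,B)\le4n\ln n,\qquad\operatorname{val}(A,B)\ge\frac{4c\,n^{3/2}\sqrt{\ln n}}{\ln(rn)}.
$$

*(ii) For all $n\ge2$ and $r\ge1$, the worst-case ratio is at least*
$$\frac{c\sqrt n}{\sqrt{\ln n}\,\ln(rn)},$$
*even if the data are restricted to adjacency matrices.*

*Proof.* Let $a,b$ be the edge indicator vectors of the two graphs. The QAP objective is $2f_\pi(a,b)$, so halving the objective gives a relaxation of (6).

For fixed $\pi$, the variable $f_\pi$ is binomial with mean $Np^2\le(n\ln n)/2$. Markov's inequality for $e^{f_\pi}$ and a union bound give
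$$
\mathbb P\Big(\max_\pi f_\pi\ge2n\ln n\Big)\le n!\,\exp\!\Big(\big(\tfrac{e-1}2-2\big)n\ln n\Big)\le n^{-n/10}.
$$
The optimum vanishes only if one of the graphs is empty, which has probability at most $2e^{-pN}$.

A graph with $j\ge1$ edges has at most $2j$ non-isolated vertices. Therefore
$$o_j\le\binom{2j^2}{j}\le(2ej)^j.$$
Take $k$ as in Theorem 11, so that $k=O(\ln(rn))$, and put $\gamma=1/(12k)$. For $j\le13k^2$,
$$\gamma^{2j}o_j\le(26e/144)^j\le2^{-j},$$
so (7) holds.

Apply Theorem 11 with $u=n^{1/8}$. With probability at least $1-n^{-1/4}$,
$$
\operatorname{val}(A,B)\ge\frac{e^{-14}pN}{12k}-O\big(n^{7/8}(\ln n)^{1/4}\big).
$$
The first term is $\Omega\big(n^{3/2}\sqrt{\ln n}/\ln(rn)\big)$. For $\ln r\le\sqrt n$ this is $\Omega(n)$, so it dominates the second term when $n$ is large. This proves (i).

Part (ii) follows from (i) when $n\ge n_0$ and $\ln r\le\sqrt n$. In the remaining cases, after decreasing $c$ if necessary, the asserted bound is at most $1$ and holds for every relaxation. ∎

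### 6.1 Consequences for the RLT hierarchy

Theorems 1 and 12, together with Example 3, give the following.

**Corollary 13.** *There are absolute constants $c',C>0$ such that, for every $t\ge1$, the worst-case ratio of $(QAP_{SDP+RLT-t})$ lies between*
$$\frac{c'\sqrt n}{t\,(\ln n)^{3/2}}\qquad\text{and}\qquad C\sqrt n.$$
*The lower bound also holds for level $t$ of the Lasserre hierarchy. For fixed $\delta>0$, a relaxation as in Definition 2 with worst-case ratio at most $n^{1/2-\delta}$ must have order $\exp\big(\Omega(n^\delta/\sqrt{\ln n})\big)$ for large $n$.*

In particular, no such relaxation of polynomial order improves the worst-case ratio of the first RLT level by more than a factor $O((\ln n)^{3/2})$.

### 6.2 The minimization form

The QAP is often posed as a minimization problem, as in [14]. A relaxation then gives a lower bound, namely the infimum of its objective.

**Corollary 14.** *Under the assumptions of Theorem 12(i), consider the minimization QAP with data $A$ and $J-I-B$, where $J$ is the all-ones matrix. With probability at least $1-2n^{-1/4}$, the objective values of all permutations lie in an interval of length $4n\ln n$, while the lower bound falls short of the minimum by at least*
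$$\frac{4c\,n^{3/2}\sqrt{\ln n}}{\ln(rn)}-4n\ln n.$$

*Proof.* The objective value of $\pi$ is $\langle A,J\rangle-2f_\pi(a,b)$. Apply Theorem 12(i) to the same feasible set, with the objective $\langle A,J\rangle-\ell_{A,J-I-B}$ for each pair of adjacency matrices $A,B$. ∎

We end with the limits of these results. We do not claim that the dependence on $\ln r$ in (1) is optimal. Definition 2 excludes constraints chosen after seeing the data, so (1) is not a bound on all algorithms. Finally, the instances in Theorem 12 are random, and we leave open the worst-case ratio when both data matrices have transitive automorphism groups, as they do in the computations of [14].
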